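# The Limits of Independent Scaling for the Exponential of a Block Triangular Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Mohy's algorithm for the exponential of a block triangular matrix scales both diagonal blocks, $A$ and $B$, according to the larger of their norms. He asked whether they can be scaled independently. We answer this question in exact arithmetic, for schemes built from linear combinations, products, and linear solves of conformal blocks, without matrix decompositions.

If a small backward error is required for general matrices, the answer is negative. However small the nonzero norm of $B$ is, the worst case needs $4\log_2\|A\|-12$ operations, of which at least $\log_2\|A\|-3$ involve $B$ alone. The proof uses the monodromy of a curve determined by the two diagonal approximants.

The obstruction is measured by the norm $\omega$ of the skew-Hermitian part of $A$. Let $0<\|B\|\le\|A\|$ and $\omega>0$, and suppose that $\gamma=\max(\|B\|,\omega)$ is at least $\max(1,10^4u\|A\|)$, where $u=2^{-53}$. Then the optimal worst-case cost of backward error $u$ is $\log_2\|A\|+3\log_2\gamma+O(1)$. It is attained by a new algorithm with two scaling parameters. If the perturbation of the off-diagonal block may depend on time, the same algorithm allows $\gamma$ to be replaced by $\max(1,\|B\|)$.

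**Key words.** matrix exponential, block triangular matrix, scaling and squaring, overscaling, backward error, lower bounds, monodromy

## 1. Introduction

Exponential integrators, control problems, and option pricing models all lead to the matrix

$$
\exp\begin{bmatrix}A&E\\0&B\end{bmatrix}
=\begin{bmatrix}e^A&\mathcal D_{\exp}(A,B,E)\\0&e^B\end{bmatrix},
\qquad
\mathcal D_{\exp}(A,B,E)=\int_0^1e^{(1-\theta)A}Ee^{\theta B}\,d\theta .
$$

Al-Mohy [1] computes its three blocks together by scaling and squaring. He proves that the truncation error amounts to relative perturbations of $A$, $B$, and $E$ no larger than the unit roundoff. His scaling parameter is about $\log_2\max(\|A\|,\|B\|)$, and each squaring takes four block products.

When $\|A\|\gg\|B\|$, as in an exponential integrator for a stiff problem, $B$ is scaled far more than its own exponential requires. The use of different scaling parameters for the two blocks is raised as an open question in [1, sect. 6]. We determine how much can be gained in this way.

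The rest of this section fixes the model and states the main result. Section 2 reduces evaluation schemes to scalar rational functions, and section 3 proves the lower bounds. Section 4 presents the new algorithm and compares it with existing ones. Section 5 discusses what remains open.

We use the 2-norm, and write $\lg=\log_2$, $\lg^+=\max(0,\lg)$, and $u=2^{-53}$. Square brackets denote divided differences. As in the error analysis of [1], arithmetic is exact.

**Definition 1.1.** The triple $(X,Y,D)$ has *backward error* at most $\epsilon$ for $(A,B,E)$ if

$$
X=e^{A'},\qquad Y=e^{B'},\qquad D=\int_0^1e^{(1-\theta)A'}E'e^{\theta B'}\,d\theta,
$$

where $\|A'-A\|\le\epsilon\|A\|$, $\|B'-B\|\le\epsilon\|B\|$, and $\|E'-E\|\le\epsilon\|E\|$. It has *nonautonomous backward error* at most $\epsilon$ if the same holds with a piecewise continuous $E'=E'(\theta)$ that satisfies the last bound for every $\theta$.

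The first notion is that of [1, sect. 3]. The second is weaker, and follows the residual view of backward error for differential equations; see, for example, [5]. Both give

$$
\|D-\mathcal D_{\exp}(A',B',E)\|\le\epsilon\|E\|\int_0^1\|e^{(1-\theta)A'}\|\,\|e^{\theta B'}\|\,d\theta .
$$

**Definition 1.2.** A *scheme* is a finite sequence of instructions on matrices of three types. It starts from $I$ and $A$ (type A), $I$ and $B$ (type B), and $E$ (type E). Complex linear combinations within a type are free. The following operations are counted:

- $k_A$ products $UV$ or solves $U^{-1}V$ within type A;
- $k_B$ such operations within type B;
- $k_L$ operations $UW$ or $U^{-1}W$, with $U$ of type A and $W$ of type E;
- $k_R$ operations $WV$ or $WV^{-1}$, with $W$ of type E and $V$ of type B.

The last two kinds produce matrices of type E. The outputs $X,Y,D$ have types A, B, E, respectively. The *length* of the scheme is $k_A+k_B+k_L+k_R$.

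Any assertion about the error of a scheme on an input includes that its solves are nonsingular there. The transformation-free form of [1, Alg. 4.1] is a scheme once its parameters are chosen. Its optional Schur variant is not.

For $0<\beta\le\alpha$ and $0<\omega\le\alpha$, let $\mathcal C(\alpha,\beta,\omega)$ be the set of triples $(A,B,E)$, of all dimensions, with

$$
\|A\|=\alpha,\qquad \|B\|=\beta,\qquad \tfrac12\|A-A^*\|=\omega .
$$

Throughout, $\gamma=\max(\beta,\omega)$.

**Theorem 1.3.** *Let $\alpha\ge1$ and $\mathcal C=\mathcal C(\alpha,\beta,\omega)$.*

1. *If $u\alpha\le10^{-4}\gamma$, then $\mathcal C$ contains a triple of diagonal matrices on which every scheme with backward error at most $u$ has length at least $\lg\alpha+3\lg\gamma-12$.*
2. *One scheme of length at most $\lg\alpha+3\lg^+\gamma+90$ has backward error at most $u$ on all of $\mathcal C$.*
3. *Every triple in $\mathcal C$ admits a scheme of length at most $\lg\alpha+3\lg^+\beta+90$ with nonautonomous backward error at most $u$. If $\omega\ge\beta$ and $u\alpha\le1/10$, some triple in $\mathcal C$ requires length at least $\lg\alpha+3\lg\beta-12$ for this.*

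The scheme in part 1 may be designed with full knowledge of the input, so no rule for selecting parameters avoids the bound. For $\omega=\alpha$ the hypothesis always holds, and the bound is $4\lg\alpha-12$ for every $\beta>0$. The four counts are in fact bounded separately (Theorem 3.4). For the Padé approximant used in [1], a smaller scaling parameter for $B$ can save at most one squaring (Corollary 3.5).

Parts 2 and 3 describe two settings in which independent scaling does reduce the leading term by a factor of four. Either $A$ is close to Hermitian, or the perturbation of $E$ may vary in time.

The lower bound starts from the classical fact that $\exp[x,y]=0$ when $x-y$ is a nonzero multiple of $2\pi i$. A scheme with small backward error must reproduce these zeros exactly, along certain branches of an algebraic curve. We continue those branches far outside the region containing the eigenvalues of $B$.

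The curves have the form $f(x)=g(y)$. Their reducibility was studied by Davenport, Lewis, and Schinzel [7] and, through monodromy, by Fried [9]. The group argument in Corollary 3.5 is of Fried's type. The counting in Lemma 2.1 is standard: an operation at most doubles a degree or, as in Smith's iteration [14], a rank. The new step is to show that the degree and rank must be governed by the *larger* block.

## 2. Evaluation schemes and their symbols

Running a scheme on $A=x$, $B=y$, $E=1$ gives rational functions $f(x)$, $g(y)$, $h(x,y)$, which we call its *symbol*. On $A=\operatorname{diag}(x_i)$, $B=\operatorname{diag}(y_i)$, $E=I$, the outputs are diagonal with entries $f(x_i)$, $g(y_i)$, $h(x_i,y_i)$.

The degree of a univariate rational function is the larger of the degrees of its numerator and denominator in lowest terms. Call $h$ *separable* if $h=P(x,y)/(a(x)b(y))$ with polynomials $P,a,b$. Its *rank* is then the least number of terms in a representation $\sum_ja_j(x)b_j(y)$ with rational $a_j,b_j$. This equals the rank of the coefficient matrix of $P$.

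**Lemma 2.1.** *In the symbol of a scheme, $h$ is separable and*

$$
\deg f\le2^{k_A},\qquad \deg g\le2^{k_B},\qquad \operatorname{rank}h\le2^{\min(k_L,k_R)}. \tag{2.1}
$$

*If the length is at most $M$, then $P,a,b$ can be taken of degree at most $M2^M$ in each variable.*

*Proof.* After $k$ operations within type A, all functions of that type can be written as $p_j/q$ with $\deg p_j,\deg q\le2^k$. For the induction step, use the denominator $q^2$ after a product and $qp_j$ after division by $p_j/q$. The same applies to type B.

At each stage, the functions of type E are sums of terms $v(x)w(y)$ with $v$ in some linear space $\mathcal U$, initially the constants. Right operations and linear combinations preserve $\mathcal U$. A left operation replaces it by $\mathcal U+c(x)\mathcal U$ for a rational $c$, so $\dim\mathcal U\le2^{k_L}$. Exchanging the variables gives the bound $2^{k_R}$.

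Finally, each one-sided operation multiplies the common denominator by a univariate polynomial and raises the degrees by at most $2^M$. ∎

Fix $0<\epsilon\le10^{-4}$ and put

$$
\Omega_A=\{x:|x|<0.9\alpha,\ |\operatorname{Im}x|<0.9\omega\},\qquad
\Omega_B=\{y:|y|<0.9\beta\}.
$$

**Definition 2.2.** A triple $(f,g,h)$ of rational functions is *admissible* if, for each $(x,y)$ in a dense subset of $\Omega_A\times\Omega_B$, there are $x',y'$ such that

$$
f(x)=e^{x'},\quad g(y)=e^{y'},\quad |x'-x|\le\epsilon\alpha,\quad |y'-y|\le\epsilon\beta, \tag{2.2}
$$

$$
|h(x,y)-\exp[x',y']|\le\epsilon\,|\exp[x',y']|. \tag{2.3}
$$

It is *weakly admissible* if this holds with the right side of (2.3) enlarged to $\epsilon\int_0^1|e^{(1-\theta)x'+\theta y'}|\,d\theta$.

In either case the three functions are bounded, so their denominators in lowest terms have no zeros in these domains. For $h$, note that a zero of the denominator lies on a curve of zeros, on which the numerator vanishes only finitely often. By continuity, and compactness of the ranges of $x',y'$, the conditions then hold on all of $\Omega_A\times\Omega_B$.

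Our *test inputs* are the following members of $\mathcal C(\alpha,\beta,\omega)$:

$$
A=\operatorname{diag}(\alpha,i\omega,x_1,\dots,x_m),\quad
B=\operatorname{diag}(\beta,0,y_1,\dots,y_m),\quad E=I,
$$

where $x_j\in\Omega_A$ and $y_j\in\Omega_B$.

**Lemma 2.3.**

1. *If a scheme has backward error at most $\epsilon$ on all test inputs with $m=1$, then its symbol is admissible.*
2. *For every $M$ there is one test input with the following property. If a scheme of length at most $M$ has backward error at most $\epsilon$ on it, then some admissible triple with separable $h$ satisfies (2.1) for the counts of that scheme.*

*Both statements also hold for nonautonomous backward error and weak admissibility.*

*Proof.* The argument is the same for both notions of error. Consider a scheme with error at most $\epsilon$ on a test input.

The disc of radius $\epsilon\alpha$ about the eigenvalue $\alpha$ is disjoint from those about the other eigenvalues of $A$. By the Bauer–Fike theorem and continuity, $A'$ has one eigenvalue in that disc, and its other eigenvalues have smaller real parts. Thus $X$ is not a scalar matrix, and $f$ is nonconstant. Likewise, $g$ is nonconstant.

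Call $j$ *good* if $f(x_j)$ is a simple eigenvalue of $X$ and $g(y_j)$ is a simple eigenvalue of $Y$. Since $A'$ commutes with $X$ and $B'$ with $Y$, their rows and columns corresponding to a good $j$ vanish off the diagonal. The corresponding diagonal entries of the identities in Definition 1.1 give the conditions of Definition 2.2 at $(x_j,y_j)$.

For $m=1$, the index is good unless $x_1$ or $y_1$ lies in a finite set. This proves part 1.

For part 2, choose a sequence $(x_j,y_j)$ dense in $\Omega_A\times\Omega_B$ whose coordinates are algebraically independent over $\mathbb Q$. This is possible because each new coordinate need only avoid a countable set.

On the test input formed from the first $m$ points, the number of bad indices is bounded in terms of $M$ alone. Indeed, at most $2^{M+1}$ indices have $f(x_j)\in\{f(\alpha),f(i\omega)\}$. Suppose that $q$ of the $x_j$ share their value of $f$ with another. Then at least $q/2$ of them are algebraic over the field generated by the remaining ones and the at most $2^{M+1}+2$ coefficients of $f$. Comparing transcendence degrees gives $q/2\le2^{M+1}+2$. The same reasoning applies to $g$.

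Suppose that part 2 fails for each of these inputs, and choose a violating scheme for each $m$. Pass to a subsequence along which

- the four counts are constant;
- each index is eventually good or eventually bad;
- for each of $f_m,g_m,h_m$, the joint coefficient vector of numerator and denominator, normalized to length one, converges.

Here we use the representations of bounded degree from Lemma 2.1. Only finitely many indices are eventually bad.

At good points, (2.2) and (2.3), or its weak form, bound each numerator by $2e^\alpha$ times its denominator in modulus. These inequalities pass to the limit on a dense set. Hence no limiting denominator is identically zero, and we obtain rational functions $f,g,h$.

The conditions of Definition 2.2 pass to the limit at each eventually good point where the limiting denominators are nonzero. Such points are dense. The degree bounds, the rank bound on the numerator of $h$, and the product form of its denominator are closed conditions. Thus the limit is a triple of the kind required in part 2, a contradiction. ∎

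## 3. Lower bounds from the backward error

We first record what the diagonal blocks require separately.

**Lemma 3.1.** *A weakly admissible triple has $\deg f>\alpha/6$ and $\deg g>\beta/6$.*

*Proof.* Let $L=0.9\alpha$. By (2.2),

$$
\int_0^1\log\left|\frac{f(L\theta)}{f(-L\theta)}\right|d\theta\ge L-2\epsilon\alpha>0.89\alpha .
$$

A zero or pole at $\pm La$, with $\operatorname{Re}a\ge0$, contributes in modulus at most

$$
\int_0^1\log\left|\frac{\theta+a}{\theta-a}\right|d\theta
\le\int_0^1\log\Bigl(1+\frac2{|\theta-\operatorname{Re}a|}\Bigr)d\theta
\le2\int_0^{1/2}\log\Bigl(1+\frac2\theta\Bigr)d\theta<2.6 .
$$

Therefore $5.2\deg f>0.89\alpha$. The proof for $g$ is identical. ∎

The next theorem shows how the off-diagonal block couples the two requirements. It assumes nothing about $g$ outside $\Omega_B$, which may be arbitrarily small.

**Theorem 3.2.** *Let $(f,g,h)$ be admissible, with $\epsilon\alpha\le10^{-4}\gamma$. Then $\deg g>\gamma/8$. If $h$ is separable, then also $\operatorname{rank}h>\gamma/8$.*

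*Proof.* Put $\tau=\epsilon\alpha$, so that both perturbations in (2.2) are at most $\tau$. We use only this bound, (2.3), and the following facts: the domain of the first variable contains $|x|<0.9\gamma$, the domain of the second is a neighborhood of $0$, and the second function is nonconstant.

These facts hold if $\gamma=\omega$. If $\gamma=\beta$, they hold after exchanging the variables. That gives the rank bound, and Lemma 3.1 gives the bound on $\deg g$.

Let $P$ be the numerator of $h$ in lowest terms. If $e^{x'}=e^{y'}$ and $x'\ne y'$, then $\exp[x',y']=0$. Hence, within the domain,

$$
f(x)=g(y)\ \text{ and }\ |x-y|>2\tau\quad\Longrightarrow\quad P(x,y)=0. \tag{3.1}
$$

*Step 1: inverting $f$.* Write $f(x)=f(0)e^{\phi(x)}$ on $|x|<0.9\gamma$, with $\phi(0)=0$. The real part of $\phi(x)-x+\log|f(0)|$ has modulus at most $\tau$. The standard bound for a derivative in terms of the real part gives

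$$
|\phi'(x)-1|\le\frac{2\tau}{0.05\gamma}\le0.004,\qquad |x|\le0.85\gamma .
$$

So $\phi$ is injective on this disc and $|\phi(x)-x|\le0.004|x|$. By Rouché's theorem, its inverse $\xi$ is defined on $|w|<0.84\gamma$, and

$$
f(\xi(w))=f(0)e^w .
$$

*Step 2: a point of the curve at which $P\ne0$.* Choose $y_0$ in its domain, with $|y_0|<\tau$, so that the circle $|z|=|g(y_0)|$ contains neither $g(\infty)$ nor a critical value of $g$. This is possible because $g$ is nonconstant.

We claim that some $x_0$ with $|x_0|\le\gamma/2$ satisfies $f(x_0)=g(y_0)$ and $P(x_0,y_0)\ne0$. The zeros of $f-g(y_0)$ in this disc are simple. If the claim failed,

$$
q(x)=\frac{h(x,y_0)}{f(x)-g(y_0)}
$$

would be analytic on the closed disc. Away from those zeros, (2.3) gives

$$
1-\epsilon\le|q(x)|\,|x'-y'|\le1+\epsilon .
$$

Thus $|q|<3/\gamma$ on $|x|=\gamma/2$, whereas $|q|\ge(1-\epsilon)/(3\tau)>3/\gamma$ on $|x-y_0|\le\tau$. This contradicts the maximum principle.

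*Step 3: continuation.* Put $w_0=\phi(x_0)$. The map $g$ is an unramified covering over an annulus about the chosen circle, and all preimages of that annulus are finite. Lifting $w\mapsto f(0)e^w$ gives an analytic function $\eta$ on an infinite vertical strip $S\ni w_0$, with

$$
g(\eta(w))=f(0)e^w,\qquad \eta(w_0)=y_0 .
$$

The values of $\eta$ may leave the domain in which accuracy is assumed. For $k\ge0$, define the analytic function

$$
H_k(w)=P\bigl(\xi(w+2\pi ik),\eta(w)\bigr)
\quad\text{on}\quad
S_k=\{w\in S:|w+2\pi ik|<0.84\gamma\}.
$$

Each $S_k$ is convex, and $H_0(w_0)\ne0$.

Let $k_0$ be the largest $k$ such that $w_0\in S_k$ and $H_k\not\equiv0$. Then $|\xi(w_0+2\pi ik_0)-y_0|\le2\tau$, since otherwise (3.1) would make $H_{k_0}$ vanish near $w_0$. Consequently $|w_0+2\pi ik_0|<4\tau$.

Replace $w_0$ by $w_0+2\pi ik_0$ and $\eta(w)$ by $\eta(w-2\pi ik_0)$. We now have $k_0=0$ and $|w_0|<4\tau$. With $K=\lfloor\gamma/8\rfloor$, we have $4\tau+2\pi K<0.84\gamma$, and therefore

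$$
H_0\not\equiv0,\qquad H_1\equiv\dots\equiv H_K\equiv0 . \tag{3.2}
$$

*Step 4: a triangular matrix.* For $w$ near $w_0$ and $0\le j,k\le K$, set $\xi_j=\xi(w+2\pi ij)$ and $\eta_k=\eta(w+2\pi ik)$. For $j\ge k$,

$$
P(\xi_j,\eta_k)=H_{j-k}(w+2\pi ik).
$$

By (3.2), the matrix $[P(\xi_j,\eta_k)]$ is upper triangular. The zeros of $H_0$ are isolated, so we can choose $w$ to make its diagonal nonzero. Hence the coefficient matrix of $P$ has rank at least $K+1$.

The columns of the triangular matrix are distinct, so $\eta_0,\dots,\eta_K$ are distinct. They all solve $g(y)=f(0)e^w$. Thus $\deg g\ge K+1>\gamma/8$. ∎

A weakly admissible triple need not satisfy (3.1). Only the differences $2\pi ik$ available inside both domains are then used.

**Lemma 3.3.** *Let $\omega\ge\beta\ge8$ and $\epsilon\alpha\le1/10$. If $(f,g,h)$ is weakly admissible and $h$ is separable, then $\operatorname{rank}h>\beta/8$.*

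*Proof.* Now $x'-x$ is the principal logarithm of $e^{-x}f(x)$. It is analytic and has modulus at most $1/10$, and the same holds for $y'-y$.

Put $K=\lfloor\beta/8\rfloor$. For $0\le j\le K$, the closed disc of radius $1/2$ about $2\pi ij$ lies in both domains. Rouché's theorem gives points $x_j,y_j$ in it with $x_j'=y_j'=2\pi ij$. Thus $|h(x_j,y_k)-\delta_{jk}|\le\epsilon$. Since $\epsilon(K+1)<1$, the matrix $[h(x_j,y_k)]$ is nonsingular. ∎

Combining these results with Lemmas 2.1 and 2.3 gives the operation counts.

**Theorem 3.4.** *Let $\epsilon\alpha\le10^{-4}\gamma$. Every scheme with backward error at most $\epsilon$ on all $3\times3$ test inputs satisfies*

$$
k_A\ge\lg\alpha-3,\qquad k_B,\ k_L,\ k_R\ge\lg\gamma-3 . \tag{3.3}
$$

*For each $M$, there is also a single test input on which every scheme of length at most $M$ with backward error at most $\epsilon$ satisfies (3.3).*

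*If instead $\omega\ge\beta$, $\epsilon\le10^{-4}$, and $\epsilon\alpha\le1/10$, both assertions hold for nonautonomous backward error, with $\beta$ in place of $\gamma$.*

Taking $\epsilon=u$ and $M\ge4\lg\alpha$ proves the lower bounds in Theorem 1.3, since longer schemes satisfy them trivially.

For the $[13/13]$ Padé approximant $r=r_{13}$ there is a sharper conclusion. Al-Mohy's scaling parameter is $s_*=\lceil\lg(\alpha/\ell_{13})\rceil$, where $\ell_{13}\approx4.74$.

**Corollary 3.5.** *Let $\omega=\alpha$ and $\epsilon\le10^{-4}$. For integers $0\le s_B<s_A$, put*

$$
f(x)=r(2^{-s_A}x)^{2^{s_A}},\qquad g(y)=r(2^{-s_B}y)^{2^{s_B}} .
$$

*If $(f,g,h)$ is admissible for some rational $h$, then $2^{s_B}>\alpha/8$. In particular, $s_B\ge s_*-1$.*

*Proof.* Suppose that $N=2^{s_B}\le\alpha/8$. In the notation of Theorem 3.2, $H_N\equiv0$ and $H_0\not\equiv0$.

Let $p=2^{s_A-s_B}\ge2$ and $F(x)=r(2^{-s_A}x)^p$, so that $F=e^{\phi/N}$ on the disc. For a suitable $N$th root of unity $c$, the function $G(y)=c\,r(y/N)$ satisfies $G(\eta(w))=e^{w/N}$. Thus, near a generic $w$, both

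$$
(\xi(w),\eta(w))\qquad\text{and}\qquad(\xi(w+2\pi iN),\eta(w))
$$

are pairs of local inverses of $F$ and $G$ at $z=e^{w/N}$. It suffices to show that any such pair can be continued to any other. Then $H_N\equiv0$ implies $H_0\equiv0$, a contradiction.

Diagonal Padé approximants have all their poles in the open right half-plane and satisfy $r(-z)=1/r(z)$ [10, sect. IV.4]. So $r$ is a proper map of degree 13 from the left half-plane to the unit disc, and it has 12 critical points there, counted with multiplicity. If they all had value $0$, the numerator of $r$ would be $(1+z/26)^{13}$. This is false: its $z^2$ coefficient is $3/25$, not $3/26$.

Let $v\ne0$ be a critical value of $r$ of largest modulus in the unit disc. Then $cv$ is a critical value of $G$. It is not one of $F$, whose critical values in the disc have modulus at most $|v|^p$.

Consider the monodromy action on a generic fiber of $F$ and the corresponding fiber of $G$. It is transitive on each. The subgroup fixing the first fiber pointwise is normal, so its orbits on the second fiber have equal size. It contains a loop about $cv$, so that size exceeds one. Since 13 is prime, this subgroup is transitive on the second fiber. The full group is therefore transitive on pairs.

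Finally, $\alpha/8>\ell_{13}2^{s_*-4}>2^{s_*-2}$. ∎

The function $h$ in the corollary need not be separable. The conclusion therefore also covers fixed formulas for $D$ that solve Sylvester equations.

## 4. New and existing algorithms

### 4.1. New algorithm

The algorithm performs $s$ squarings on the first diagonal block, but only the last $t$ are shared with the other blocks. The two stages are joined by an expansion in $\varphi$-functions. For nilpotent $B$, this expansion and its recurrence appear in [3, Thm. 2.1] and [4, Thm. 2.1]. We shift by $\sigma$ so that the recurrence can be run upward by linear solves.

**Algorithm 4.1.** *The inputs are $A,B,E$ with $\alpha=\|A\|\ge1$, an integer $t\ge0$ with $16\|B\|\le2^t\le32\alpha$, and a number $\sigma$ with $|\sigma|=1/2$ that is not an eigenvalue of $2^{-t}A$.*

1. Set $s=\max(t+3,\lceil\lg\alpha\rceil)$ and $N=2^{s-t}$.
2. Set $Z=2^{-t}A-\sigma I$, $C=2^{-t}B-\sigma I$, and $E_0=2^{-t}E$.
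3. Compute $\Phi_0=r_{13}(Z/N)^N$ with $s-t$ squarings.
4. For $j=0:17$, solve $Z\Phi_{j+1}=\Phi_j-I/j!$.
5. Set $X=e^\sigma\Phi_0$ and $Y=r_{13}(2^{-t}B)$.
6. Compute $D=e^\sigma\sum_{j=0}^{17}\Phi_{j+1}E_0C^j$ by Horner's rule in $C$.
7. Repeat $t$ times: $D\gets XD+DY$, then $X\gets X^2$ and $Y\gets Y^2$.

Evaluating $r_{13}$ takes six products and one solve [1, sect. 2]. Hence

$$
k_A=s+25,\qquad k_B=t+7,\qquad k_L=t+18,\qquad k_R=t+17 . \tag{4.1}
$$

The analysis uses two published results. First, let

$$
\lambda(z)=\log\bigl(e^{-z}r_{13}(z)\bigr)=\sum_{k\ge27}b_kz^k,\qquad b_k\in\mathbb R .
$$

Al-Mohy and Higham [2, Table 6.1] show that $\sum_kk|b_k|z^{k-1}\le u$ for $0\le z\le\ell_{13}$. Since $\ell_{13}>4$,

$$
\sum_kk|b_k|2^{k-1}\le\kappa:=2^{-26}u . \tag{4.2}
$$

Second, Crouzeix and Palencia [6] prove that $\|F(Z)\|\le(1+\sqrt2)\max_{W(Z)}|F|$ whenever $F$ is analytic near the numerical range $W(Z)$.

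In this section put

$$
\phi(z)=z+N\lambda(z/N),\qquad \psi(\zeta)=\zeta+\lambda(\zeta+\sigma),
$$

and regard $\Phi_j$ also as a scalar function of $z$. The function $\Phi_0=e^\phi$ has Taylor coefficients $1/j!$ for $j\le26$. Consequently

$$
T(z,\zeta)=\sum_{j=0}^{17}\Phi_{j+1}(z)\zeta^j
$$

is the Taylor polynomial of degree 17, in $\zeta$, of $\Phi_0[z,\zeta]$.

**Lemma 4.2.** *There are functions $R_\theta(z,\zeta)$, continuous in $\theta\in[0,1]$ and analytic for $|z|<2N$, $|\zeta|<1$, such that*

$$
T(z,\zeta)=\int_0^1e^{(1-\theta)\phi(z)+\theta\psi(\zeta)}\bigl(1+R_\theta(z,\zeta)\bigr)\,d\theta . \tag{4.3}
$$

*They satisfy $\|R_\theta(Z,\zeta)\|\le u/100$ for $|\zeta|\le5/8$ and every square matrix $Z$ with $\|Z\|<2N$.*

*Proof.* Let $F_\theta(z,\zeta)=\phi[z,\zeta]e^{\theta\phi(\zeta)}$. The chain rule for divided differences gives

$$
\Phi_0[z,\zeta]=\int_0^1e^{(1-\theta)\phi(z)}F_\theta(z,\zeta)\,d\theta .
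$$

Let $T_\theta$ be the Taylor polynomial of degree 17 of $F_\theta$ in $\zeta$. Then (4.3) holds with $R_\theta=e^{-\theta\psi}T_\theta-1$.

Since $N\ge8$, (4.2) gives $\|\phi[Z,\zeta]-I\|\le\kappa$ and $|\phi(\zeta)-\zeta|\le\kappa|\zeta|$ for $|\zeta|\le16$. For $|\zeta|\le5/8$ it also gives $|\phi(\zeta)-\psi(\zeta)|\le2\kappa$ and $|\psi(\zeta)|\le5/8+2\kappa$. Bounding $F_\theta-T_\theta$ by Cauchy's estimate on $|\zeta|=16$, we obtain

$$
\|R_\theta(Z,\zeta)\|\le(1+\kappa)e^{2\kappa}-1
+(1+\kappa)e^{16.625+18\kappa}\,\frac{(5/128)^{18}}{1-5/128}
<8\times10^{-19}<\frac u{100}.\qquad∎
$$

**Theorem 4.3.** *Algorithm 4.1 has nonautonomous backward error at most $u$. If also $2^t\ge8\|A-A^*\|$, then $\sigma=i/2$ is a valid shift, and with this shift the backward error is at most $u$.*

*Proof.* We have $\|Z\|\le N+1/2<2N$ and $\|C\|\le9/16$. After step 5, $X=e^{A_0'}$ and $Y=e^{B_0'}$, where

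$$
A_0'=\sigma I+\phi(Z),\qquad B_0'=\sigma I+\psi(C).
$$

By (4.2) and $\|2^{-t}A\|\ge1/32$,

$$
\|A_0'-2^{-t}A\|\le\kappa\|Z\|\le17\kappa\|2^{-t}A\|,\qquad
\|B_0'-2^{-t}B\|\le\kappa\|2^{-t}B\| .
$$

Both relative errors are below $u$.

For a matrix-valued $F(\zeta)=\sum_jF_j\zeta^j$, analytic near $|\zeta|\le5/8$, define the operator $\widehat F:W\mapsto\sum_jF_jWC^j$. The map $F\mapsto\widehat F$ is linear and multiplicative. Cauchy's estimate gives

$$
\|\widehat F(W)\|\le10\max_{|\zeta|=5/8}\|F(\zeta)\|\,\|W\| . \tag{4.4}
$$

Step 6 applies the operator associated with $e^\sigma T(Z,\cdot)$ to $E_0$. By (4.3) and (4.4), its result is

$$
D=\int_0^1e^{(1-\theta)A_0'}E_0'(\theta)e^{\theta B_0'}\,d\theta,
\qquad \|E_0'(\theta)-E_0\|\le\tfrac u{10}\|E_0\| .
$$

The block triangular matrix formed from $X,Y,D$ is thus $U(1)$, where

$$
\frac{dU}{d\theta}=\begin{bmatrix}A_0'&E_0'(\theta)\\0&B_0'\end{bmatrix}U,\qquad U(0)=I .
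$$

Extend $E_0'$ with period one. Step 7 produces $U(1)^{2^t}=U(2^t)$, and rescaling time proves the first assertion.

For the second, $W(Z)$ lies in $-9/16\le\operatorname{Im}z\le-7/16$, so $Z$ is nonsingular. Since $\phi$ is real on the real axis and $|\phi'-1|\le\kappa$, we have $|\operatorname{Im}\phi(z)|\le(1+\kappa)|\operatorname{Im}z|$. Hence

$$
|\operatorname{Im}(\phi(z)-\psi(\zeta))|<1.2,\qquad z\in W(Z),\quad|\zeta|\le5/8 .
$$

The argument of the exponential in (4.3) therefore stays within $0.6$ of its value at $\theta=1/2$. As $\cos0.6>0.8$,

$$
|\exp[\phi(z),\psi(\zeta)]|\ge0.8\int_0^1\bigl|e^{(1-\theta)\phi(z)+\theta\psi(\zeta)}\bigr|\,d\theta .
$$

By the scalar case of Lemma 4.2, $T(z,\zeta)=\exp[\phi(z),\psi(\zeta)]\,(1+\delta(z,\zeta))$, where $\delta$ is analytic near this compact set and $|\delta|\le u/80$ on it. The Crouzeix–Palencia theorem and (4.4) show that step 6 returns $\mathcal D_{\exp}(A_0',B_0',E_0')$ for a constant $E_0'$ with

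$$
\|E_0'-E_0\|\le\frac{10(1+\sqrt2)}{80}\,u\|E_0\|\le u\|E_0\| .
$$

Step 7 multiplies the perturbed block matrix in the exponent by $2^t$, which preserves the three relative errors. ∎

For part 2 of Theorem 1.3, take $t=\max(0,\lceil\lg16\gamma\rceil)$ and $\sigma=i/2$. Then $2^t\le32\alpha$, $t\le\lg^+\gamma+5$, and $s\le\lg\alpha+8$. By (4.1), the length is

$$
s+3t+67\le\lg\alpha+3\lg^+\gamma+90 .
$$

For the upper bound in part 3, use $\beta$ in place of $\gamma$, with any valid shift. This completes the proof of Theorem 1.3.

### 4.2. Existing algorithms

Overscaling for block triangular matrices was investigated by Kenney and Laub [11] and by Dieci and Papini [8]. The method of [11] can compute the diagonal exponentials separately, but its recurrence for the off-diagonal block still has length governed by the larger norm.

Kressner, Luce, and Statti [12] treat nested block triangular matrices, and restart when growth in the norm calls for a larger scaling parameter. Corollary 3.5 identifies an obstacle to avoiding such a restart. Once the gap is large, no fixed rational formula for the new block can retain the old exponential and guarantee a small backward error. For background on the scaling and squaring method itself, see [13].

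The table compares our bounds with the transformation-free form of [1, Alg. 4.1], for $\alpha>\ell_{13}$. That algorithm uses the 1-norm, which agrees with the 2-norm on our test inputs.

| | $k_A$ | $k_B$ | $k_L$ | $k_R$ |
|---|---|---|---|---|
| Lower bound, if $u\alpha\le10^{-4}\gamma$ | $\lg\alpha-3$ | $\lg\gamma-3$ | $\lg\gamma-3$ | $\lg\gamma-3$ |
| Al-Mohy [1] | $s_*+7$ | $s_*+7$ | $s_*+7$ | $s_*+7$ |
| Algorithm 4.1 | $s+25$ | $t+7$ | $t+18$ | $t+17$ |

For $\omega=\alpha$, each of Al-Mohy's four counts exceeds the lower bound by less than nine, whatever the value of $\beta$.

For $\gamma=1$ and $\alpha=2^k$ with $k\ge7$, his scheme has length $4k+20$ and Algorithm 4.1 has length $k+79$. The new scheme is shorter from $k=20$ onward. Its number of operations on $B$ alone is $11$ instead of $k+5$, which is the count that matters when $B$ has much larger dimension than $A$.

## 5. Concluding remarks

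Within the schemes considered here, the cost of a common scaling parameter is forced by the backward error requirement for general matrices. Eigenvalues of $A$ spread along the imaginary axis force the approximation to $e^B$ to have high degree, however small $B$ is. When the skew-Hermitian part of $A$ is moderate, the shared work can be reduced, and Theorem 1.3 gives the optimal amount up to an additive constant in the stated range.

The lower bound does not say that independent scaling causes a large forward error. Theorem 4.3 shows that a time-dependent perturbation of $E$ removes the obstruction.

Three questions remain. First, the dimension of the single hard input in Theorem 3.4 comes from compactness, and we have no explicit bound for it; order three suffices for a scheme fixed in advance. Second, the additive constant of Algorithm 4.1 has not been optimized. Third, we have neither analyzed rounding errors nor run floating point experiments. Both would be needed before recommending the algorithm in practice, particularly when the shift is close to the spectrum.
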